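# The Number of Oracle Calls in Lagrangian Relaxation with Constraints of Unequal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

*Arora, Hazan and Kale handle a few constraints of high width by nesting a cutting plane method inside the multiplicative weights method, so the two iteration counts multiply. We ask how many oracle calls are needed when every constraint has its own range, $[-\ell_j,\rho_j]$ or $[-\rho_j,\ell_j]$ with $1\le\ell_j\le\rho_j$. We give an algorithm that makes $O(T^\ast)$ calls, where $T^\ast$ is the root of an explicit equation with one term per constraint. For tolerance below an absolute constant, and an oracle that may return any valid answer, we prove a lower bound matching up to a constant factor and an additive $\ln(\ell_1/\ell_2)$, where $\ell_1\ge\ell_2$ are the two largest $\ell_j$. In particular the costs of wide and narrow constraints add. Even for equal ranges, the factor $\ln m$ in the multiplicative weights bound can be lowered to $\ln(2+m\varepsilon^2/\ell\rho)$.*

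## 1. Introduction

Lagrangian relaxation addresses the following problem, in which $\mathcal P$ is a convex set:

$$\text{find } x\in\mathcal P\ \text{ such that }\ A_jx-b_j\ \ge\ 0,\qquad j=1,2,\dots,m. \tag{1}$$

The set is accessible only through a procedure ORACLE. Given a probability vector $w$, it returns some $x\in\mathcal P$ with $w\cdot(Ax-b)\ge-\varepsilon/2$, together with the vector $Ax-b$, or it correctly reports that this combination is negative throughout $\mathcal P$. We must find $x\in\mathcal P$ violating no constraint by more than $\varepsilon$, or conclude that (1) is infeasible. For semidefinite programs (SDPs) of bounded trace, one call is one approximate eigenvector computation [1].

There are two classical approaches. Suppose that each $A_jx-b_j$ stays in $[-\ell,\rho]$ or in $[-\rho,\ell]$, where $1\le\ell\le\rho$. The number $\rho$ is the *width*. The multiplicative weights (MW) method makes $O(\ell\rho\varepsilon^{-2}\ln m)$ calls [15, 1, 2]. Cutting plane methods, such as the center of gravity method [9, 3] or Vaidya's [19], make about $m\ln(\rho/\varepsilon)$. For packing and covering problems there are also methods with $\tilde O(m/\varepsilon^2)$ iterations at any width, some of which use a different oracle [7, 20, 10]. Here $\tilde O$ hides logarithmic factors.

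Arora, Hazan and Kale [1] observed that their SDPs have many narrow constraints and a small number $m_H$ of wide ones. They ran MW on the narrow constraints and answered each of its queries by a complete cutting plane run on the wide ones. This takes $\tilde O(m_H\cdot\ell\rho/\varepsilon^2)$ calls, where $\ell$ and $\rho$ now refer to the narrow constraints.

Their result shows that the largest width does not determine the difficulty of (1). What does? We allow each constraint its own range, call the list of ranges the *profile*, and ask for the number of calls as a function of the profile. We have not found this question in the literature.

**Our work.** We combine the two methods in one potential function. It *minimizes* an entropy over the weights of narrow constraints and *integrates* over the weights of wide ones. Every oracle call lowers the potential by a constant factor, so the product in [1] becomes a sum. A narrow constraint whose weight grows large is *promoted* to the integrated group, and this saves a further logarithm. An adversary argument gives the lower bound.

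Klein and Young [11] proved that MW is optimal for packing and covering with a common width when $m$ is polynomially larger than $\rho/\varepsilon^2$. Their bound holds even if the oracle optimizes exactly. Ours covers all profiles, but uses the oracle's freedom to return any valid point. Recent work [5, 14] bounds the complexity of convex optimization for general gradient sets through fat-shattering dimensions. That approach may well give additive bounds for symmetric ranges up to logarithmic factors. However, those dimensions do not capture the saving from $\ell\ll\rho$.

Our equation (2) resembles the entropy condition of discrepancy theory [18, 13], and promotion resembles the freezing of constraints by Lovett and Meka [13]. Reis and Rothvoss [17] used discrepancy to save the same logarithm in the approximate Carathéodory theorem, where a convex combination is given in advance. We also borrow a separate learning rate for each constraint [4], a quadratic correction to the losses [6], and the use of random samples to estimate a center of gravity [3].

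### 1.1. Overview of our results

Assume that on $\mathcal P$ the value $A_jx-b_j$ lies in a known interval $I_j$. This is either $[-\ell_j,\rho_j]$, in which case we set $\sigma_j=1$, or $[-\rho_j,\ell_j]$, in which case $\sigma_j=-1$. Always $1\le\ell_j\le\rho_j$, and we number the constraints so that $\ell_1\ge\ell_2\ge\cdots$. Let $Q$ be the least number of calls with which a deterministic algorithm solves every instance with this profile, whichever valid answers ORACLE gives.

Define $\psi(h)=-\ln(1-e^{-h})$. This function is decreasing, and

$$\ln\tfrac1h\le\psi(h)\le\ln\left(1+\tfrac1h\right),\qquad \psi(1)>0.45,\qquad \psi(h)\le 2e^{-h}\ \text{ for } h\ge1.$$

Let $T^\ast$ be the root of

$$\sum_{j=1}^m\psi\left(\max\left\{\frac{\varepsilon^2\,T}{\ell_j\rho_j},\ \frac{\varepsilon^2}{\ell_j^2}\right\}\right)=T. \tag{2}$$

The left side is positive, continuous and non-increasing in $T$, so the root exists and is unique. One can read $T$ as a budget of calls. A constraint with $\ell_j\rho_j/\varepsilon^2$ below the budget consumes an exponentially small amount of it, and a wider one consumes a logarithmic amount.

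**Theorem 1** *For every profile and $0<\varepsilon\le1$, we have $Q=O(T^\ast)$. A randomized version of the algorithm meets this bound with probability $0.99$, and uses $\mathrm{poly}(m,\log(\max_j\rho_j/\varepsilon))$ arithmetic operations to compute its queries and the coefficients of the final convex combination.*

**Theorem 2** *There is an absolute constant $c>0$ such that for every profile with $m\ge2$ and every $\varepsilon\le10^{-6}$,*

$$Q\ \ge\ c\,T^\ast-\ln(\ell_1/\ell_2)\qquad\text{and}\qquad Q\ \ge\ c\ln(m\ell_2/\varepsilon).$$

*Hence $Q=\Theta(T^\ast)$ whenever $\ell_1\le(m\ell_2/\varepsilon)^{O(1)}$. The lower bounds also hold for randomized algorithms that output a convex combination of the oracle's answers.*

Figure 1 lists special cases, which are derived in Section 5.

| Profile | Standard bound | This paper |
|---|---|---|
| $m_H$ constraints of width $\rho_H$, the rest $(\ell,\rho)$ | $\tilde O(m_H\, v)$ [1] | $O(m_H\ln\frac{\rho_H}{\varepsilon}+v\ln m)$ |
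| All $(\ell,\rho)$, with $v\le m$ | $O(v\ln m)$ | $\Theta(v\ln(1+\frac mv))$ |
| All $(\ell,\rho)$, with $v\ge m$ and $\rho\le m\ell$ | $O(m\ln\frac\rho\varepsilon)$ | $\Theta(m\ln(1+\frac vm))$ |
| All $(\ell,\rho)$, with $\rho\ge m\ell$ | $O(m\ln\frac\rho\varepsilon)$ | $\Theta(m\ln\frac\ell\varepsilon)$ |

**Figure 1. Numbers of oracle calls, for $v=\ell\rho/\varepsilon^2$, $m\ge2$ and $\varepsilon\le10^{-6}$.**

These results count oracle calls. Our constants are very large, and the work between calls is much greater than in MW.

## 2. A description of the method

**Step I: Parameters.** Set

$$\beta=10^7,\qquad T=256\beta^3T^\ast,\qquad h_j=\frac{\varepsilon^2T^\ast}{\ell_j\rho_j},\qquad \delta_j=\frac{\varepsilon}{16\beta\ell_j}.$$

The *wide* constraints are $J_0=\{j:h_j<1\}$. Since $\psi(1)>0.45$, equation (2) gives $T^\ast>0.45$ and $|J_0|\le3T^\ast$.

**Step II: Two kinds of variables.** Constraint $j$ has two non-negative variables $y_{j+}$ and $y_{j-}$, whose difference plays the role of its weight. We index the $2m$ variables by $i$. A variable inherits the parameters of its constraint, so $h_i=h_j$ for $i=j\pm$.

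We maintain a set $H$ of *integrated* variables, initially those of the wide constraints. The set only grows, so $h_i\ge1$ for all $i\notin H$. We also maintain a list $\mathcal C$ of vectors in $\mathbb R^{2m}$, called *cuts*, which is initially empty.

**Step III: The potential.** Let $S(X)=(1+X)\ln(1+X)-X\ln X$, the entropy of a geometric distribution of mean $X$. Writing $a_+=\max\{a,0\}$, define for $y\ge0$

$$U(y)=\sum_{i\notin H}\big(y_i-S(y_i/h_i)\big)+\sum_{c\in\mathcal C}(c\cdot y+\beta)_+ .$$

For $u\in\mathbb R_+^H$, let $V(u)=\min\{U(y):y_H=u\}$. Each term of the first sum is strictly convex, tends to infinity, and has slope $-\infty$ at zero. So the minimizer $y(u)$ is unique and is positive outside $H$. Let $\pi$ be the product of exponential distributions of rate $1000$ on $\mathbb R_+^H$. The potential is

$$Z=\int e^{-V(u)}\,d\pi(u).$$

Unless stated otherwise, $\mathbf E$, $\Pr$ and the standard deviation $\mathrm{sd}$ refer to $u$ drawn from $e^{-V}d\pi/Z$. This is a point mass if $H$ is empty. For $i\notin H$ put

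$$X_i=y_i(u)/h_i,\qquad p_i=\mathbf E\min\{X_i,1\}.$$

Each *iteration* performs Step IV if it applies, and Step V otherwise.

**Step IV: Promotion.** Estimate each $p_i$ to within $1/32$. If some estimate is at least $3/32$, add one such $i$ to $H$. Thus a promoted variable has $p_i\ge1/16$, and if none is promoted then all $p_i\le1/8$.

**Step V: An oracle call.** Find $\hat y\ge0$ such that

$$|a\cdot(\hat y-\mathbf E\,y(u))|\le\frac{\mathrm{sd}(a\cdot y(u))}{100m}\qquad\text{for all }a\in\mathbb R^{2m}. \tag{3}$$

The deterministic algorithm uses exact expectations here and in Step IV. Put $\hat w_j=\hat y_{j+}-\hat y_{j-}$. Call ORACLE with weights proportional to $(\hat w_j)_+$, or with arbitrary weights if these all vanish. Stop if it reports infeasibility. Also stop if some convex combination of the answers so far violates no constraint by more than $\varepsilon$, which is tested by a linear program.

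Otherwise let $x$ be the answer and put $f_j=\frac12(A_jx-b_j+\frac\varepsilon2)$. Let $g_j=f_j$ if $\hat w_j\ge0$, and $g_j=\min\{f_j,0\}$ if not. Then $g_j\in I_j$, $g\le f$ and $\hat w\cdot g\ge0$. Add to $\mathcal C$ the cut $c$ given by

$$\gamma_j=\frac{16\beta}{\varepsilon T}\,g_j,\qquad q_j=\beta h_j\gamma_j^2,\qquad c_{j\pm}=\pm\gamma_j+q_j .$$

The asymmetry of the ranges enters only through $|g_j|\le2\ell_j+\sigma_jg_j$. It gives

$$q_j=\frac{g_j^2}{T\ell_j\rho_j}\ \le\ \frac{|g_j|}{T\ell_j}=\delta_j|\gamma_j|\ \le\ \frac2T+\sigma_j\delta_j\gamma_j. \tag{4}$$

In particular $|c_i|\le\frac32|\gamma_i|$ and $h_i|\gamma_i|\le\delta_i/\beta$. Hence $h_i|c_i|\le1$ and $h_iq_i\le1$.

## 3. Bounding the number of iterations

We show that every iteration lowers $\ln Z$ by $1/60$, and then that $\ln Z$ cannot fall far. We use Prékopa's theorem [16]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

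The Bregman divergence of $-S$ is

$$D(Y,X)=Y\ln\frac YX-(1+Y)\ln\frac{1+Y}{1+X}=\sup_\theta\Big[\theta Y+\ln\big(1-X(e^\theta-1)\big)\Big]. \tag{5}$$

The supremum is over those $\theta$ for which the logarithm is defined, and the identity follows by differentiation. The second sum in $U$ is convex, so the optimality of $y(u)$ implies

$$U(y)\ \ge\ V(u)+\sum_{i\notin H}D(y_i/h_i,\,X_i)\qquad\text{whenever }y_H=u. \tag{6}$$

**Lemma 1** *A promotion lowers $\ln Z$ by at least $1/60$.*

PROOF: Promoting $i$ removes from $U$ a term that is at most $y_i$. Taking $\theta=-1$ in (5) and using $h_i\ge1$ gives $D(y_i/h_i,X_i)\ge-y_i+\ln(1+X_i/2)$. By (6), the new function $V'$ satisfies

$$V'(u,y_i)\ge V(u)-2y_i+\ln(1+X_i/2).$$

Integrating over $y_i$ and then $u$,

$$\frac{Z'}{Z}\le\frac{1000}{998}\,\mathbf E\,\frac1{1+X_i/2}\le\frac{1000}{998}\Big(1-\frac{p_i}3\Big)\le e^{-1/60}.\qquad\Box$$

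**Lemma 2** *If $p_i\le1/8$, then $\mathbf EX_i^2\le30p_i$.*

PROOF: For $r\ge0$ let

$$\Gamma(r)=\mathbf E\exp\big(V(u)-\min\{U(y):y_H=u,\ y_i\ge rh_i\}\big).$$

The minimum is jointly convex in $(u,r)$, so $\Gamma$ is log-concave by Prékopa's theorem. Also $\Gamma(0)=1$ and $\Pr[X_i\ge r]\le\Gamma(r)$.

If $X<1\le Y$, then $e^{-D(Y,X)}\le e^{-D(1,X)}\le4X$. So (6) gives $\Gamma(1)\le4p_i$. By log-concavity, $\Gamma(r)\le(4p_i)^r\le4p_i2^{1-r}$ for $r\ge1$. Hence

$$\mathbf EX_i^2\le p_i+4p_i\int_1^\infty2r\,2^{1-r}\,dr\le30p_i.\qquad\Box$$

The next lemma takes the place of Grünbaum's theorem [9]. The difficulty is that $c\cdot y(u)$ is not linear in $u$, so its distribution need not be log-concave. We show that its tails have log-concave upper bounds that are tight enough.

**Lemma 3** *Adding the cut in Step V lowers $\ln Z$ by at least $1/60$.*

PROOF: All quantities refer to the state before the cut is added. Put

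$$s=c\cdot y(u),\qquad\omega=\sum_{i\notin H}h_i\gamma_i^2\,\mathbf Ey_i(u),\qquad\tau=300(1+\omega).$$

Lemma 2 gives $\mathrm{sd}(y_i(u))\le2h_i$ for $i\notin H$. Using $\hat w\cdot g\ge0$, then (3) and $h_iq_i\le1$, we get

$$c\cdot\hat y\ \ge\ \sum_{i\notin H}q_i\hat y_i\ \ge\ \beta\omega-1. \tag{7}$$

*The cost of moving $s$.* Let $B^2=\sum_{i\notin H}(h_ic_i)^2X_i(1+X_i)$. By Lemma 2 and $p_i\le\mathbf EX_i$, we have $\mathbf EB^2\le31\cdot\frac94\omega\le70\omega$. Call $u$ *typical* if $B\le\tau/8$. By Markov's inequality this has probability at least $39/40$.

If $|\theta|(1+X)\le\frac14$, then $-\ln(1-X(e^\theta-1))\le\theta X+2\theta^2X(1+X)$. So (5) gives

$$D(Y,X)\ge\theta(Y-X)-2\theta^2X(1+X).$$

For typical $u$ we may take $\theta_i=\pm h_ic_i/\tau$, because $|\theta_i|(1+X_i)\le(1+B)/\tau\le\frac14$. Then (6) yields

$$U(y)\ \ge\ V(u)+\frac{|c\cdot y-s|}{\tau}-1\qquad\text{whenever }y_H=u\text{ is typical.} \tag{8}$$

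*The tails of $s$.* Let $\mu$ be a median of $s$. We claim that for every $r$,

$$\Pr[s\ge r-5\tau]\le0.1\quad\Longrightarrow\quad\Pr[s\ge r+z]\le0.15\,e^{-z/(r-\mu)}\ \text{ for all }z\ge0. \tag{9}$$

Define $\Gamma$ as in Lemma 2, with the condition $c\cdot y\ge r$ in place of $y_i\ge rh_i$ and with $\min\emptyset=\infty$. Again $\Gamma$ is log-concave and bounds the upper tail of $s$, so $\Gamma(\mu)\ge\frac12$. The hypothesis of (9) implies $r>\mu$. Together with (8), it also gives $\Gamma(r)\le0.1+\frac1{40}+e^{-4}\le0.15$. Log-concavity now gives $\Gamma(r+z)\le0.15\cdot0.3^{z/(r-\mu)}$, which proves (9). The same argument applies to $-s$.

*The cut is often violated.* We claim that

$$\Pr[s\ge2\tau-\beta]>0.1. \tag{10}$$

Suppose not. Put $r=7\tau-\beta$ and $M=\mathbf E|s-r|>0$. By (9), $\mathbf E(s-r)_+\le0.15(r-\mu)$, whereas $\mathbf E(r-s)_+\ge0.5(r-\mu)$. It follows that

$$\mathbf Es\le r-M/2\qquad\text{and}\qquad0<r-\mu\le2M.$$

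Markov's inequality gives $\Pr[|s-r|\ge10M]\le0.1$. Applying (9) to both $s$ and $-s$, we obtain

$$\Pr\big[|s-r|\ge10M+5\tau+z\big]\le0.3\,e^{-z/(12M+5\tau)}.$$

Thus $\mathrm{sd}(s)\le22M+10\tau$. By (3),

$$c\cdot\hat y\le\mathbf Es+\mathrm{sd}(s)/100\le r+\tau=2400(1+\omega)-\beta.$$

This contradicts (7), and so (10) holds.

Consequently, with probability at least $3/40$ the point $u$ is typical and $s+\beta\ge2\tau$. For such $u$, inequality (8) shows that the new term $(c\cdot y+\beta)_+$ raises $V(u)$ by at least $(s+\beta)/\tau-1\ge1$. It lowers $V$ nowhere. Hence $Z'/Z\le1-\frac3{40}(1-\frac1e)\le e^{-1/60}$. $\Box$

PROOF: **[Theorem 1]** The minimum of $y-S(y/h)$ over $y\ge0$ is $-\psi(h)$. By (2), the initial potential therefore satisfies $\ln Z_0\le2T^\ast\le T$.

Suppose that $t=\lceil2\cdot10^5\,T\rceil$ iterations finish without stopping. By the minimax theorem, there is a probability vector $w^\ast$ with $w^\ast\cdot(Ax-b)<-\varepsilon$ for every answer $x$ so far. So every cut has $w^\ast\cdot g<-\varepsilon/4$, that is,

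$$T\,w^\ast\cdot\gamma<-4\beta.$$

Let $J$ be the set of constraints that now have a variable in $H$. Then $|J|\le T+t$. We construct a random point $y$ at which $U$ is small, and from here on $\mathbf E$ refers to this point.

Define $z\ge0$ by putting $Tw_j^\ast/(1+\sigma_j\delta_j)$ on the variable $j+$ for every $j$, and then adding $\delta_j$ to the variable of sign $-\sigma_j$ for every $j\in J$. Thus $\|z\|_1\le2T+|J|/\beta$. Set $y_{j\pm}=z_{j\pm}$ for $j\notin J$. For $j\in J$ set

$$y_{j\pm}=z_{j\pm}+\theta_je_{j\pm},\qquad\theta_j=\min\big\{1,\max\{\sqrt{h_j},\,\delta_j\}\big\},$$

where the $e_{j\pm}$ are independent exponentials of rate $1000$, conditioned to be at most $0.01$.

Fix a cut $c$, and put $G=\sum_{j\in J}\delta_j|\gamma_j|$. Applying (4) to the two parts of $z$ gives

$$c\cdot z\ \le\ (Tw^\ast\cdot\gamma+4)+\Big(\frac{2|J|}T-\frac G2\Big)\ \le\ -\beta-\frac G2 .$$

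The remainder $c\cdot(y-z)$ splits into three sums.

- The terms $\theta_jq_j(e_{j+}+e_{j-})$ total at most $0.02G$.
- The terms $\theta_j\gamma_j(e_{j+}-e_{j-})$ with $\theta_j=\delta_j$ total at most $0.01G$.
- The other terms $\theta_j\gamma_j(e_{j+}-e_{j-})$ have $\theta_j^2\le h_j$. Their sum $R$ has mean zero and variance at most $\sum_{j\in J}h_j\gamma_j^2\le G/\beta$.

Since $(R-G/4)_+\le R^2/G$, we get $\mathbf E(c\cdot y+\beta)_+\le1/\beta$. (If $G=0$, then $R=0$ and the bound is immediate.)

A variable $i\notin H$ contributes at most $\mathbf Ey_i$ to $\mathbf EU(y)$. This is $z_i$, plus at most $0.001$ if its constraint is in $J$. For $i\in H$, the density of $y_i$ relative to the exponential distribution of rate $1000$ is at most $e^{1000z_i}/(\theta_i(1-e^{-10}))$. We have $\theta_j=1$ outside $J_0$, and (2) gives

$$2\sum_{j\in J_0}\ln(1/\theta_j)\le T^\ast+2|J_0|\ln(16\beta)\le T.$$

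By Jensen's inequality, $-\ln Z$ is at most $\mathbf EU(y)$ plus the relative entropy of $y_H$ with respect to $\pi$. Therefore

$$-\ln Z\ \le\ 1000\|z\|_1+0.002|J|+T+t/\beta\ \le\ 2002\,T+0.003\,t.$$

Lemmas 1 and 3 now give $t/60\le2003\,T+0.003\,t$, which is false. So the algorithm stops within $O(T^\ast)$ iterations, and its stopping rule ensures that the output is correct.

It remains to implement the iterations. There are polynomially many, since $T^\ast\le m\ln(1+\ell_1^2/\varepsilon^2)$, and any number in $[T^\ast,2T^\ast]$ can replace $T^\ast$ above. Let $K=2m\max_j\rho_j/\varepsilon$. The function $V$ is convex and $K^{O(1)}$-Lipschitz, with $V\ge-T$ and $V(0)\le\beta t$. The ellipsoid method [8] computes $V(u)$, and by (6) also $y(u)$, to polynomially many bits. The distribution of $u$ is log-concave, has negligible mass beyond radius $K^{O(1)}$, and has nearly constant density on balls of radius $K^{-O(1)}$ in the orthant. It can therefore be sampled, to inverse polynomial error in variation distance, in time $\mathrm{poly}(m,\log K)$ [12].

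Use averages of $N$ independent samples for $p_i$ and $\hat y$. In the norm given by the inverse covariance of $y(u)$ on its range, the expected squared error of $\hat y$ is at most $2m/N$. So for polynomial $N$, condition (3) and the estimates of Step IV hold in all iterations with probability $0.99$. Rounding errors change $c\cdot\hat y$ by less than $1$, which does not affect the contradiction with (7). $\Box$

## 4. The lower bound

Let $\mathcal P=\prod_jI_j$, with the constraints $x_j\ge0$. This instance is feasible. An adversary answers each query $w$ with some $g\in\mathcal P$ satisfying $w\cdot g\ge0$. It *lasts $t$ rounds with margin $\mu$* if, whatever the queries, some probability vector $w^\ast$ has $w^\ast\cdot g<-\mu$ for all of its first $t$ answers.

Lasting $t$ rounds with margin $\varepsilon$ implies $Q>t$. Indeed, no convex combination of the answers is then an $\varepsilon$-approximate solution. The transcript is consistent both with the feasible instance and with the instance in which $\mathcal P$ is the convex hull of the answers, and no output is correct for both. The adversary succeeds against every sequence of queries, so it also covers the randomized algorithms in Theorem 2.

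Put $c_0=10^{-6}$.

**Lemma 4** *Let $k\ge1$ and $d\ge2$ be integers. Suppose that at least $(2k-1)d$ constraints satisfy $\ell_j\ge\lambda$ and $\ell_j\rho_j\ge\lambda^2k$. Suppose also that there are $N\ge16$ probability vectors in $\mathbb R^d$ at pairwise Euclidean distance at least $\alpha$. Then the adversary lasts at least $k\ln N/30$ rounds with margin $c_0\alpha\lambda$, with its answers and $w^\ast$ supported on these constraints.*

PROOF: *Blocks.* For each such constraint, let $\kappa$ be the largest power of $4$ not exceeding $\max\{1,\lambda^2k/\ell_j^2\}$, so that $1\le\kappa\le k$. Put

$$\ell'=\lambda\sqrt{k/\kappa}\ \ge\ \lambda,\qquad\rho'=\kappa\ell'.$$

Then $I_j$ contains $[-\ell'/2,\ell'/2]$ and the point $\sigma\rho'/2$, where $\sigma=\sigma_j$ if $\kappa>1$ and $\sigma=1$ otherwise. There are at most $1+2\lfloor\log_4k\rfloor\le k$ types $(\kappa,\sigma)$. So we can form $k$ disjoint blocks, each consisting of $d$ constraints of one type. We index the blocks by $a$ and ignore all other constraints.

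A *candidate* is a vector $w^\ast$ that on each block equals $1/k$ times one of the $N$ given vectors. There are $N^k$ candidates. One *survives* as long as it has the required margin on all answers.

*One round.* Restrict the query $w$ to the blocks and normalize it to have sum $1$. If the restriction vanishes, replace it by any probability vector. Call block $a$ *far* for $w^\ast$ if $w$ and $w^\ast$ are at distance at least $\alpha/2k$ on that block. At most one of the $N$ choices in a block fails to be far. So all but at most $2^kN^{k/2}\le N^{3k/4}$ candidates have more than $k/2$ far blocks. Call these candidates *distant*. Call a block *light* if its $w$-mass is at most $4/k$. Fewer than $k/4$ blocks are not light.

We choose the answer at random. For each light block let $\chi_a$ be $1$ with probability $1/\kappa_a$ and $0$ otherwise, and let the $\zeta_j$ be random signs, all independent. For $j$ in a light block $a$, set

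$$\xi_j=\sigma_a\rho'_a(\chi_a-1/\kappa_a),\qquad\eta_j=\rho'_a\chi_a\zeta_j .$$

Set both to zero in the other blocks. Then $\mathbf E|\xi_j|\le2\ell_a'$, and $\mathbf E\xi_j^2$ and $\mathbf E\eta_j^2$ are at most $\lambda^2k$. Lightness implies that $\mathbf E(w\cdot\xi)^2$ and $\mathbf E(w\cdot\eta)^2$ are at most $4\lambda^2$.

Since $\xi$ is constant on blocks, $Y=(w-w^\ast)\cdot\xi$ is the same for all candidates. We offset it by a fixed vector $z$. Put

$$z=1000\,\mathbf E[\xi\,\mathrm{sign}(Y)],\qquad g'=\xi+\eta+z,\qquad g=\frac{g'-(w\cdot g')\mathbf 1}{20000}.$$

Then $w\cdot g=0$. Moreover $|z_j|\le2000\ell'_a$, $|w\cdot z|\le2000\lambda$ and $(w-w^\ast)\cdot z=1000\,\mathbf E|Y|$.

Let $\mathcal G$ be the event that $|Y|\le1000\,\mathbf E|Y|$ and $|w\cdot(\xi+\eta)|\le4000\lambda$. It has probability at least $0.998$. On $\mathcal G$, the number $20000g_j$ is within $8001\ell'_a$ of either $0$ or $2\sigma_a\rho'_a$. Hence $g_j\in I_j$, and $g$ is a valid answer. Also on $\mathcal G$,

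$$20000\,w^\ast\cdot g=(w^\ast-w)\cdot g'\le(w^\ast-w)\cdot\eta .$$

Fix a distant candidate. It has $r>k/4$ blocks that are both far and light. The sum $F=\sum\kappa_a\chi_a$ over these blocks has mean $r$ and second moment at most $r^2+rk\le5r^2$. By the Paley–Zygmund inequality, $F\ge k/8$ with probability at least $1/20$.

Given such $\chi$, the quantity $(w^\ast-w)\cdot\eta$ is a weighted sum of random signs with variance at least $\alpha^2\lambda^2F/4k\ge\alpha^2\lambda^2/32$. By symmetry and Paley–Zygmund again, it is below $-\alpha\lambda/12$ with probability at least $3/32$. So with probability at least $\frac3{640}-0.002>\frac1{400}$, the answer is valid and $w^\ast\cdot g<-c_0\alpha\lambda$. By averaging, some valid answer keeps a $1/400$ fraction of the distant survivors, and the adversary gives that answer.

*Counting rounds.* While at least $2N^{3k/4}$ candidates survive, a round keeps at least $1/800$ of them. This condition holds initially. So the adversary lasts $t\ge1$ rounds, where $800^t>N^{k/4}/2$. It follows that $t\ge k\ln N/(4\ln1600)\ge k\ln N/30$. $\Box$

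PROOF: **[Theorem 2]** Write $v_j=\ell_j\rho_j/\varepsilon^2$ and $C_0=c_0^{-2}$. Then every $v_j\ge C_0$, and clearly $Q\ge1$. We bound the left side of (2) at $T=100C_0Q$.

First apply Lemma 4 with $\lambda=\varepsilon/c_0\le1$, $\alpha=1$, and the $N=d$ coordinate vectors, taking $d$ as large as possible. For every integer $k\ge1$ this gives

$$|\{j:v_j\ge C_0k\}|\ \le\ 32k\,e^{30Q/k}. \tag{11}$$

The case $k=1$ shows that $\ln m=O(Q)$. Next apply the lemma to constraints $1$ and $2$, with $k=1$, $d=2$, $\lambda=\ell_2$ and $N=1/\alpha=\lfloor c_0\ell_2/\varepsilon\rfloor$. This shows that $\ln(\ell_2/\varepsilon)=O(Q)$, which is trivial if $N<16$. The second inequality of the theorem follows.

Let $W=\{j:v_j\ge C_0Q\}$. By (11), $|W|=O(Q)$. Each $j\notin W$ has $C_0k\le v_j<2C_0k$ for some power of two $k<Q$. By (11), the total contribution of these constraints to (2) is at most

$$\sum_k32k\,e^{30Q/k}\cdot2e^{-50Q/k}=O(Q).$$

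For $j\in W$ put $\lambda_j=\varepsilon^{-1}\min\{\ell_j,\sqrt{\ell_j\rho_j/|W|}\}$. Constraint $j$ contributes at most $O(1)+2(\ln\lambda_j)_+$. Sort $W$ by decreasing $\lambda_j$ and pair off consecutive members. A pair has *level* $i$ if its smaller $\lambda_j$ lies in $[2^{2^i},2^{2^{i+1}})$. Let $n_i$ be the number of pairs of level $i$.

For each non-empty level $i\ge6$, apply Lemma 4 to its $2n_i$ constraints, with

$$d=2,\qquad k=\lceil n_i/2\rceil,\qquad\lambda=\varepsilon\,2^{2^i},\qquad N=1/\alpha=2^{2^{i-1}}.$$

This gives $\Omega(n_i2^i)$ rounds with margin $c_0\varepsilon N\ge2^i\varepsilon$, witnessed by some $w^\ast_{(i)}$. The adversary plays these games one after another. Their supports are disjoint, so $\sum_i2^{-i}w^\ast_{(i)}$, scaled up to have sum $1$, has margin $\varepsilon$ on all the answers. Hence $\sum_{i\ge6}n_i2^i=O(Q)$.

The pairs below level $6$ have bounded smaller $\lambda_j$, and there are $O(Q)$ of them. So the sum of $(\ln\lambda_j)_+$ over the even positions of $W$ is $O(Q)$. Each odd position except the first is dominated by its predecessor. The first contributes at most $\ln(\ell_1/\varepsilon)=\ln(\ell_1/\ell_2)+O(Q)$.

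Thus the left side of (2) at $T=100C_0Q$ is $O(Q+\ln(\ell_1/\ell_2))$. Since it is non-increasing in $T$, the same bound holds for $T^\ast$. $\Box$

## 5. Applications

In this section $m\ge2$ and $\varepsilon\le10^{-6}$. The upper bounds need only $\varepsilon\le1/2$.

### 5.1. Equal ranges, packing and covering

**Corollary 1** *If every range is $[-\ell,\rho]$ or $[-\rho,\ell]$, then $Q$ is given by the last three rows of Figure 1.*

PROOF: Here $Q=\Theta(T^\ast)$ and $T^\ast=\min\{T_1,T_2\}$, where $T_1=m\psi(T_1/v)$ and $T_2=m\psi(\varepsilon^2/\ell^2)=\Theta(m\ln(\ell/\varepsilon))$. If $v\le m$, then $h=T_1/v$ solves $\psi(h)/h=v/m$, so $h=\Theta(\ln(1+m/v))$. The equation for $T_1$ can be written as

$$e^{-T_1/v}+e^{-T_1/m}=1,$$

which is symmetric in $v$ and $m$. So $T_1=\Theta(m\ln(1+v/m))$ if $v\ge m$. Finally, $v/m\le\ell^2/\varepsilon^2$ exactly when $\rho\le m\ell$. $\Box$

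Mixed packing and covering constraints have $\ell=1$ after division by their right-hand sides. So $O(m\ln(1/\varepsilon))$ calls suffice for them over any convex set, however large the width, and this is optimal once $\rho\ge m$.

### 5.2. A few constraints of high width

**Corollary 2** *Suppose that $m_H$ constraints have width at most $\rho_H$, and the others have range $[-\ell,\rho]$ or $[-\rho,\ell]$. Then*

$$Q=O\left(m_H\ln\frac{\rho_H}{\varepsilon}+\frac{\ell\rho}{\varepsilon^2}\ln\Big(2+\frac{m\varepsilon^2}{\ell\rho}\Big)\right).$$

*In particular, a bounded-trace SDP with this profile needs only this many approximate eigenvector computations.*

PROOF: Every term of (2) is non-increasing in $T$, so the root for a union of two profiles is at most the sum of their roots. The root for the high-width constraints is at most $m_H\ln(1+\rho_H^2/\varepsilon^2)$. The root for the others is at most $T_1=O(v\ln(2+m/v))$. $\Box$

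### 5.3. Widths at many scales

Up to one logarithm, the complexity of a profile is the $h$-index of the numbers $\ell_j\rho_j/\varepsilon^2$.

**Corollary 3** *Let $k$ be the largest integer such that at least $k$ constraints have $\ell_j\rho_j/\varepsilon^2\ge k$. Then $\Omega(k)\le Q\le O(k\ln(m\ell_1/\varepsilon))$.*

PROOF: By (11), either $k<C_0Q$ or $k\le|W|=O(Q)$. For the upper bound, note that all but $k$ constraints have $v_j<k+1$. At $T=(k+1)\ln(2m)$ these contribute at most $1$ to (2) in total. Each of the others contributes at most $\ln(1+\ell_1^2/\varepsilon^2)$. $\Box$

For example, fix $\varepsilon$ and let $\ell_j=\rho_j=m/j$. The MW bound is about $m^2$ and the cutting plane bound is about $m$. The nested bound of [1] is about $m^2/m_H\ge m$, wherever the constraints are split. In contrast, comparing (2) with the integral of $\psi(x^2)$ gives $T^\ast=\Theta(m/\sqrt{T^\ast})$, so $Q=\Theta(m^{2/3})$.

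## 6. Conclusions and Future Work

Equation (2) determines the number of oracle calls up to a constant factor, for small $\varepsilon$, unless one $\ell_j$ is superpolynomially larger than all the others. In that case our bounds leave an additive gap of order $\ln(\ell_1/\ell_2)$.

The main drawback of the algorithm is the cost of sampling. It would be useful to obtain Corollary 2 with work per call that is nearly linear in $m$ and polynomial in $m_H$. We also do not know whether Theorem 2 holds for all profiles when the oracle must return an exact maximizer.
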